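# Consistency and Minimum Variance of Overlap Weighting for Counterfactual Survival Functions via a Single Limit

Claude

*Autonomous unpublished manuscript*

**Running head:** A Short Proof for Overlap Weighting

**Abbreviations:**

IPCW: inverse probability of censoring weighting

IPTW: inverse probability of treatment weighting

OW: overlap weighting

PS: propensity score

**Abstract**

Cheng, Li, Thomas and Li introduced two estimators of counterfactual survival functions that combine propensity score weights with censoring weights. They showed that both are consistent under every balancing weight, and that overlap weighting minimizes their asymptotic variance under homoscedasticity. Such optimality is usually proved by deriving the limiting variance for every weighting scheme and then minimizing over schemes. This article deduces it from consistency instead. The treatment residual, which is treatment status minus the propensity score, has a "treatment effect" of exactly one in every target population. Every balancing weight must recover this value, so its coefficients cannot have a small sum of squares. Overlap weights attain the bound because they are the absolute residuals. One limit, applied to three variables, thus gives both conclusions for both estimators.

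## INTRODUCTION

Observational comparisons of survival must correct for both confounding and right-censoring. Confounding can be addressed by the balancing weights of Li et al. [1]. These are built from the propensity score (PS) and include inverse probability of treatment weighting (IPTW), trimming, and overlap weighting (OW). Censoring can be addressed by inverse probability of censoring weighting (IPCW) [2]. Cheng et al. [3] joined the two corrections in two estimators, drawing on Satten and Datta [4] and Bai et al. [5]. Their main theorem is that both estimators are pointwise consistent for every balancing weight, and that OW gives the smallest asymptotic variance under homoscedasticity.

The optimality of OW goes back to Crump et al. [6]. The most elementary earlier treatment known to us is that of Li et al. [1], which has three stages: a consistency theorem, a second limit theorem giving the variance under an arbitrary balancing weight, and a minimization of that limit over a class of functions. Zeng et al. [7] extended the result to survival pseudo-observations. Goldsmith-Pinkham et al. [8] reached the same weights by minimizing an efficiency bound.

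In this article, we replace the last two stages by a further application of the first, together with an inequality between finite sums. The tools are classical. Bounding a variance through a quantity that the estimator must get right is the device behind the Gauss–Markov and Cramér–Rao bounds, and the treatment residual is familiar from Robinson [9]. Least-squares weights subject to balance constraints are studied by Chattopadhyay and Zubizarreta [10] and Wang [11]. Our contribution is the observation that consistency already supplies the one constraint needed, for all balancing weights at once.

## METHODS

*Notation and Assumptions*

There are $n$ independent and identically distributed subjects, with covariates $X$, treatment $A\in\{0,1\}$, failure time $T$, and censoring time $C$. The recorded outcome is $U=\min(T,C)$ with $\delta=I(T\le C)$. Superscript $(a)$ marks a potential value under treatment $a$. The PS and the censoring score are

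$$e(X)=P(A=1\mid X),\qquad K(u)=P(C\ge u\mid A,X),$$

where the dependence of $K$ on $(A,X)$ is suppressed. Fix a time $t$ and assume:

- (A1) $T=T^{(A)}$ and $C=C^{(A)}$.
- (A2) $T^{(a)}$ is independent of $A$ given $X$, for $a=0,1$.
- (A3) $T$ is independent of $C$ given $(A,X)$.
- (A4) $0<e(X)<1$ and $K(t)>0$ almost surely.

These are the assumptions of [3], except that (A4) does not bound the PS away from 0 and 1. For estimator II we take $P(C=t)=0$, as holds under the Weibull censoring model of [3]. If censoring has an atom at $t$, that estimator should use $P(C>t\mid A,X)$ in place of $K(t)$, and the same proof applies.

*Balancing Weights and Estimands*

A balancing weight is specified by a function $h\ge0$ with $0<E\{h(X)\}<\infty$. It equals $w=h(X)/e(X)$ for a treated subject and $w=h(X)/\{1-e(X)\}$ for a control. The estimand is

$$\Delta_w(t)=S_w^{(1)}(t)-S_w^{(0)}(t),\qquad S_w^{(a)}(t)=\frac{E\{h(X)P(T^{(a)}>t\mid X)\}}{E\{h(X)\}}.$$

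IPTW takes $h=1$, trimming takes $h$ to be an indicator, and OW takes $h=e(1-e)$. Define the treatment residual and its second moment by

$$r=A-e(X),\qquad \kappa=E(r^2)=E[e(X)\{1-e(X)\}]>0.$$

Under OW, $w=|r|$ and $E\{h(X)\}=\kappa$.

*Writing Both Estimators as One Weighted Contrast*

Let $\bar w_a=n^{-1}\sum_i w_iI(A_i=a)$. For any variable $Z$, the difference between its weighted means in the two groups is

$$L_w(Z)=\sum_{i=1}^n c_iZ_i,\qquad c_i=\frac{(2A_i-1)\,w_i}{n\,\bar w_{A_i}},\tag{1}$$

with $0/0=0$. Estimators I and II of [3] are $L_w(Y^I)$ and $L_w(Y^{II})$, where

$$Y^I=1-\frac{\delta I(U\le t)}{K(U)},\qquad Y^{II}=\frac{I(U>t)}{K(t)}.\tag{2}$$

Write $Y$ for either variable, and $D=(A_i,X_i)_{i\le n}$ for the design. As in [1], weighting schemes are compared through the residual component of variance,

$$V_w=n\operatorname{Var}\{L_w(Y)\mid D\},$$

or through its average $E(V_w)$. Homoscedasticity means that $\operatorname{Var}(Y\mid A,X)$ equals a finite constant $v$, which may depend on $t$ and on the estimator.

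When the scores are estimated, the estimates must approach the truth. We express this as follows.

- (E1) The estimated weights $\hat w_i\ge0$ are functions of $D$, and $n^{-1}\sum_i|\hat w_i-w_i|\to0$ in probability.
- (E2) $\max_i|K_i/\hat K_i-1|\to0$ in probability. Here $K_i$ is subject $i$'s denominator in (2), and the maximum is over subjects with a nonzero numerator.

Appendix 4 checks both conditions for the logistic and Weibull models used in [3].

*Consistency and Minimum Variance*

**Theorem.** *Assume (A1)–(A4). For either estimator and every balancing weight $w$:*

*(a) $L_w(Y)\to\Delta_w(t)$ almost surely.*

*(b) Under homoscedasticity,*

$$\liminf_{n\to\infty}V_w\ \ge\ \frac v\kappa\ =\ \lim_{n\to\infty}V_{OW}\quad\text{almost surely},$$

*and the same holds for $E(V_w)$ and $E(V_{OW})$.*

*(c) With estimated scores satisfying (E1) and (E2), the convergence in (a) holds in probability. With estimated weights satisfying (E1) and the true censoring score, homoscedasticity gives $V_w\ge v/\kappa-o_p(1)$ and $V_{OW}=v/\kappa+o_p(1)$.*

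Appendix 1 finds the limit of $L_w(Z)$. Appendix 2 takes $Z=Y^I$ and $Z=Y^{II}$ to obtain (a), and Appendix 3 takes $Z=r$ to obtain (b). Appendix 4 proves (c).

## DISCUSSION

The usual argument passes through the limit

$$\frac{1}{[E\{h(X)\}]^2}\,E\left[h(X)^2\left\{\frac{v_1(X)}{e(X)}+\frac{v_0(X)}{1-e(X)}\right\}\right],\qquad v_a(X)=\operatorname{Var}(Y\mid A=a,X).$$

This is the almost sure limit of $V_w$, by the strong law applied to $w^2I(A=a)v_a(X)$. To use it for $E(V_w)$, one must justify exchanging limit and expectation for every $h$. To use it with an estimated PS, one must control the squares of the estimated weights for every $h$. The present proof needs neither the formula nor these two steps, and it involves no optimization over $h$. The only variance limit it evaluates is that of OW, whose weights lie in $[0,1]$.

The proof also shows how little the lower bound requires. When both groups have positive total weight, $L_w(r)=1-L_w\{e(X)\}$. The bound $V_w\ge v/\kappa-o_p(1)$ therefore holds for any weights computed from $D$ that asymptotically balance the mean of the PS, whether or not they arise from a function $h$.

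We took the statement of the theorem from the main text of [3]. Its Web Material was not available to us, so our definitions of asymptotic variance and homoscedasticity, and our comparison of proofs, follow [1], on which [3] builds.

Conditioning on the design cannot be dropped from (b). Let $X$ be a fair coin, let $e=1/2$, and suppose nobody is censored by time $t$. In both groups, let the survival probability at $t$ be 0.1 when $X=0$ and 0.9 when $X=1$. Homoscedasticity holds with $v=0.09$. With the true scores, the unconditional asymptotic variance is $4(0.25)=1$ under OW, but only $8(0.09)=0.72$ under $h=I(X=0)$. The corresponding limits of $V_w$ are 0.36 and 0.72, in agreement with the theorem.

Finally, $V_w$ does not include the effect of estimating the censoring score, and homoscedasticity is a real restriction. Without it, Tenkorang et al. [12] show for the restricted mean survival time that poor follow-up can make the efficiency bound under OW infinite.

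## APPENDIX 1: THE LIMIT OF A WEIGHTED CONTRAST

The following is the consistency property of balancing weights [1], which we prove in full.

**Lemma.** *Let $Z$ be a function of one subject's data with $E(|Z|\mid A,X)\le M$ for a constant $M$. Put $\mu_a(X)=E(Z\mid A=a,X)$. Then, almost surely, $\bar w_a\to E\{h(X)\}$ and*

$$L_w(Z)\to\frac{E[h(X)\{\mu_1(X)-\mu_0(X)\}]}{E\{h(X)\}}.\tag{3}$$

*Proof.* The denominator of $w$ cancels the probability of the treatment received, so

$$E\{wI(A=a)Z\mid X\}=h(X)\mu_a(X).$$

Likewise $E\{wI(A=a)|Z|\}\le M\,E\{h(X)\}<\infty$. The strong law of large numbers gives

$$n^{-1}\sum_i w_iI(A_i=a)Z_i\to E\{h(X)\mu_a(X)\}.$$

The case $Z=1$ gives the limit of $\bar w_a$. Divide, and subtract the two groups. ∎

## APPENDIX 2: CONSISTENCY

In terms of $T$ and $C$, almost surely,

$$Y^I=1-I(T\le t)\,\frac{I(C\ge T)}{K(T)},\qquad Y^{II}=I(T>t)\,\frac{I(C\ge t)}{K(t)}.$$

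Only values of $K$ on $[0,t]$ matter, and these are positive by (A4). Given $(T,A,X)$, each fraction has mean one by (A3), which is the usual IPCW identity [2]. Hence both variables satisfy

$$E(Y\mid T,A,X)=I(T>t),\qquad E(|Y|\mid A,X)\le2.$$

By (A1) and (A2), $E(Y\mid A=a,X)=P(T^{(a)}>t\mid X)$. Taking $Z=Y$ in (3) proves (a). ∎

## APPENDIX 3: MINIMUM VARIANCE

Take $Z=r$ in (3). Here $\mu_1-\mu_0=(1-e)-(-e)=1$, so $L_w(r)\to1$ for every $h$.

Given $D$, the $c_i$ are constants and the $Y_i$ are independent with variance $v$. The Cauchy–Schwarz inequality gives

$$V_w=nv\sum_ic_i^2\ \ge\ \frac{v\,L_w(r)^2}{n^{-1}\sum_ir_i^2}\ \longrightarrow\ \frac v\kappa.\tag{4}$$

Under OW, $w_i^2=r_i^2$ and both $\bar w_0$ and $\bar w_1$ tend to $\kappa$. Therefore

$$V_{OW}=\frac vn\sum_i\frac{w_i^2}{\bar w_{A_i}^2}\ \longrightarrow\ \frac{v\kappa}{\kappa^2}=\frac v\kappa.\tag{5}$$

This proves the almost sure statement.

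For the averages, Fatou's lemma and (4) give $\liminf E(V_w)\ge v/\kappa$. Under OW we have $w_i\le1$ and $\sum_i|c_i|\le2$. Thus $V_{OW}\le2nv\max_i|c_i|$ is always at most $2nv$, and it is at most $4v/\kappa$ on the event $G_n=\{\min_a\bar w_a\ge\kappa/2\}$.

Hoeffding's inequality [13] says that an average of $n$ independent variables in $[0,1]$ falls at least $s>0$ below its mean with probability at most $\exp(-2ns^2)$. So the complement of $G_n$ contributes at most $4nv\exp(-n\kappa^2/2)\to0$ to $E(V_{OW})$. Bounded convergence on $G_n$ gives $E(V_{OW})\to v/\kappa$, which completes (b). ∎

## APPENDIX 4: ESTIMATED SCORES

*Proof of Part (c)*

Let $B_n=n^{-1}\sum_i|\hat w_i-w_i||Z_i|$, with $Z$ as in the Lemma. By (E1),

$$E(B_n\mid D)\le Mn^{-1}\sum_i|\hat w_i-w_i|=o_p(1).$$

Markov's inequality given $D$ yields $B_n=o_p(1)$. The Lemma therefore holds in probability with estimated weights, and so do (a) and (4). So does (5), because $|\hat w_i^2-w_i^2|\le2|\hat w_i-w_i|$ under OW.

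The fractions in (2) are nonnegative. By (E2), replacing $K$ by $\hat K$ multiplies their weighted mean in each group by $1+o_p(1)$, which preserves (a). ∎

*Checking the Conditions for Logistic and Weibull Models*

This check is not used in the proof of the theorem. Suppose that both models are correct, that their parameter estimates are $\sqrt n$-consistent, and that $E\|X\|^3<\infty$. Suppose also, as in [3], that the PS is bounded away from 0 and 1. Then $\max_i\|X_i\|=O_p(n^{1/3})$, and hence $\max_i|\hat e_i-e_i|=o_p(1)$.

For (E1), with probability tending to one, $|\hat w_i-w_i|$ is bounded for all $i$ by a constant times $|\hat h_i-h_i|+h_i|\hat e_i-e_i|$. It thus suffices that $n^{-1}\sum_i|\hat h_i-h_i|=o_p(1)$. This holds if $h$ is known or is a continuous function of the PS. It also holds for trimming at cutoffs whose probability limits are not atoms of $e(X)$. Indeed, for each $\eta>0$, with probability tending to one only subjects whose PS is within $\eta$ of a limiting cutoff are misclassified, and their limiting proportion vanishes as $\eta\to0$.

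For (E2), work within one treatment group, where $K(u)=\exp\{-u^\gamma\exp(\theta^TX)\}$. Put $\Lambda_i=-\log K_i$. Given $(T_i,A_i,X_i)$, the numerator in (2) is nonzero with probability at most $\exp(-\Lambda_i)$. So with probability at least $1-1/n$, every subject entering (E2) has $\Lambda_i\le2\log n$.

The estimate of $\Lambda_i$ is $\hat\Lambda_i=\Lambda_i^p\exp(b^TX_i)$, where $p=\hat\gamma/\gamma$ and $b=\hat\theta-p\theta$. Both $p-1$ and $b$ are $O_p(n^{-1/2})$. For $z\ge0$ and $1/2\le p\le2$, the mean value theorem gives $|z^p-z|\le|p-1|(1+z^3)$. Uniformly over these subjects, therefore,

$$|\hat\Lambda_i-\Lambda_i|\le\Lambda_i^p\,|\exp(b^TX_i)-1|+|\Lambda_i^p-\Lambda_i|=O_p(n^{-1/6}\log^3n).$$

Since $K_i/\hat K_i=\exp(\hat\Lambda_i-\Lambda_i)$, (E2) follows.
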